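# Statistical learning with errors in variables of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X,Y)$ be a random pair, where $X$ lies in a box of $\mathbb R^d$ and $Y$ is a label, and suppose that only $(X+\epsilon,Y)$ is observed. The existing fast rates for this problem require the law of $\epsilon$. We show that the labels can replace this knowledge, with no replicate, instrument or validation sample. For an open and dense set of smooth distributions of $(X,Y)$, an empirical risk minimizer that is told nothing about the noise reaches the rates obtained by Loustau (2012) for general losses and a known ordinary smooth noise. We also obtain the known-noise rates for the hard loss, and for regression on an unknown box. Lower bounds show that knowing the noise would not improve the exponents. The main tool is a stability estimate for a multivariate resultant operator.

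## 1. Introduction

Suppose that a diagnostic rule has to be learned from a hospital archive. Each file holds a reliable diagnosis and one reading of a few biomarkers, taken with an instrument that is no longer in use. The rule is meant for accurate readings, so the errors of the old instrument must be accounted for. However, their distribution was never recorded and no patient was measured twice. We show that, in terms of rates, this typically costs nothing.

The model is the errors-in-variables model of Loustau (2012), except that the operator is hidden from the learner. It consists of:

- an input $X\in K=[0,1]^d$;
- a label $Y\in\{0,\dots,M\}$, with $M\ge1$. The *joint density* is $p=(p_0,\dots,p_M)$, where $p_y$ is $\mathbb P(Y=y)$ times the density of $X$ given $Y=y$;
- an error $\epsilon$, independent of $(X,Y)$, with unknown law $\eta$ and characteristic function $\phi$;
- a learner who sees only $n$ independent copies of $(Z,Y)$, where $Z=X+\epsilon$.

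Given a loss $\ell$ with values in $[0,1]$ and a class $\mathcal G$, put $\ell_g=(\ell(g(\cdot),y))_{0\le y\le M}$. The risk of $g$ is the scalar product $\langle\ell_g,p\rangle$ in $L_2(K)$. If $g^*$ minimizes it over $\mathcal G$, the excess risk is $\mathcal E(g)=\langle\ell_g-\ell_{g^*},p\rangle$.

When $\eta$ is known and has degree of ill-posedness $\beta$, Loustau (2012) minimizes the risk computed from a deconvolution estimator of $p$. For densities of regularity $\gamma$, a Bernstein exponent $\kappa$ and a complexity exponent $\rho$, he obtains the rate
$$\psi_n(\rho)=n^{-\frac{\kappa\gamma}{\gamma(2\kappa+\rho-1)+(2\kappa-1)\beta}},\tag{1.1}$$
which extends the fast rates of Koltchinskii (2006). He leaves open both adaptation to the operator and a lower bound for general losses. The later results of Chichignoud and Loustau (2014) and Loustau and Marteau (2015) also assume that $\eta$ is known.

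In deconvolution, an unknown noise is usually estimated from a sample of errors (Johannes, 2009) or from replicates (Delaigle et al., 2008). Without such data, one can assume that it is known up to scale (Butucea and Matias, 2005) or symmetric (Delaigle and Hall, 2016). Two works are closer to ours. Schennach and Hu (2013) prove identifiability without side information when the response is a function of $X$ plus an independent disturbance, a model that does not cover labels. Gassiat et al. (2022) deconvolve a signal with two dependent components when the two components of the noise are independent. For compact supports their squared error is of order $(\log\log n/\log n)^{2\gamma}$, whatever the noise. To our knowledge, the polynomial rates of the known-noise theory have not been reached without information on the noise.

Our starting point is the *cross-relation* of blind channel identification (Xu et al., 1995). Write $\mathcal F[u](\xi)=\int e^{i\langle\xi,x\rangle}u(x)dx$, and let $\mathbf e_y$ be the basis vectors. The observable function
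$$Q(\xi)=\mathbb E\,[\mathbf e_Ye^{i\langle\xi,Z\rangle}]=\phi(\xi)\mathcal F[p](\xi)$$
satisfies
$$\mathcal F[p_y]\,Q_{y'}-\mathcal F[p_{y'}]\,Q_y=0\qquad\text{for all }y,y'.\tag{1.2}$$
This is a linear equation for $p$ in which $\eta$ does not appear. Two difficulties separate it from optimal rates.

- **Stability.** Inverting (1.2) must be no more ill-posed than inverting $\eta$. We show that the jumps of $p$ across the boundary of $K$ generically ensure this.
- **Undersmoothing.** The rate (1.1) can be faster than what an optimal $L_2$ bound for $p$ implies. We need an estimator whose error is a small bias plus a sub-Gaussian fluctuation, although the coefficients of (1.2) are estimated.

Section 2 constructs this estimator and states the general upper bound. Section 3 treats the hard loss, arbitrary noise and unknown supports, and gives lower bounds. Section 4 shows that our stability assumption is generic and cannot simply be dropped. Section 5 concludes, and Section 6 contains the proofs.

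## 2. General upper bound

Functions on a cube are extended by zero, and $\|u\|_r$ is the $L_r$ norm of the Euclidean length $|u|$. The *mass* of $u=(u_y)$ is $\sum_y\int u_y$. For vectors, and for vector-valued functions or measures, put
$$a\wedge b=(a_yb_{y'}-a_{y'}b_y)_{y<y'},\qquad u\circledast\mu=(u_y*\mu_{y'}-u_{y'}*\mu_y)_{y<y'}.$$

Let $p\in C^d(K)$, $S\subseteq\{1,\dots,d\}$ and $v\in\{0,1\}^{S^c}$. Let $p^{S,v}$ be the restriction of $p$ to the face $\{x_{S^c}=v\}$, seen as a function on $K_S=[0,1]^S$. Let $D_S=\prod_{j\in S}\partial_j$ in the sense of distributions. Then $D_Sp^{S,v}$ is a finite sum of measures carried by the faces of $K_S$, with densities bounded by $\|p\|_{C^d}$. Hence
$$B^S_pu=\big(u\circledast D_Sp^{S,v}\big)_{v\in\{0,1\}^{S^c}}$$
is a bounded operator on $L_r(K_S;\mathbb C^{M+1})$. For $S=\emptyset$ it is the map $u\mapsto(u\wedge p(v))_v$ on $\mathbb C^{M+1}$. For $S=\{1,\dots,d\}$ we write $B_p$, and we have $B_pp=0$.

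Let $E^S_r=L_r(K_S;\mathbb C^{M+1})$ when $S$ is a proper subset. When $S=\{1,\dots,d\}$, let $E_r^S$ be the subspace of functions of zero mass.

**Definition 1.** A joint density $p$ is *nondegenerate* if $B_p^S$ is injective on $E_2^S$ for every $S$. Its stability constant is
$$\sigma(p)=\min_S\ \min_{r\in\{2,\infty\}}\ \inf_{u\in E^S_r\setminus\{0\}}\frac{\|B^S_pu\|_r}{\|u\|_r}.$$

This property does not involve the noise. Theorem 6 shows that it is equivalent to $\sigma(p)>0$, and that it holds on an open and dense set.

Let $\lfloor\gamma\rfloor$ be the largest integer strictly below $\gamma$. Let $\mathcal H(\gamma,L)$ be the set of joint densities whose derivatives of order at most $\lfloor\gamma\rfloor$ are bounded by $L$ on $K$, those of highest order being $(\gamma-\lfloor\gamma\rfloor)$-Hölder on $K$ with constant $L$. We use three assumptions.

**(R)** $\gamma>d$, $p\in\mathcal H(\gamma,L)$ and $\sigma(p)\ge\sigma_0>0$.

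**(A)** For some $\beta\ge0$ and $c_0>0$, $|\phi(\xi)|\ge c_0\max(1,|\xi|_\infty)^{-\beta}$ for all $\xi$.

**(G)** For some $\kappa\ge1$ and $0<\rho<1$, for all $g\in\mathcal G$ and $\delta>0$,
$$\|\ell_g-\ell_{g^*}\|_2^2\le\kappa_0\,\mathcal E(g)^{1/\kappa},\qquad\log\mathcal N\big(\{\ell_g:g\in\mathcal G\},\|\cdot\|_2,\delta\big)\le\kappa_1\delta^{-2\rho},$$
where $\mathcal N$ is the covering number.

Assumption (A) covers the product noises of Loustau (2012), with $\beta=\sum_j\beta_j$, and also allows dependent coordinates. Assumption (G) is his Bernstein condition relative to Lebesgue measure, together with an entropy bound.

We now construct the estimator. Put $\omega(\xi)=\prod_j(-i\xi_j)$ and
$$\mathcal C(u,Q)=\omega\,\mathcal F[u]\wedge Q .$$
For the true $Q$ we have
$$\mathcal C(u,Q)=\phi\,\mathcal F[B_pu],\qquad\mathcal C(p,Q)=0.\tag{2.1}$$
Let $\mathbb H_T$ be the space $L_2([-T,T]^d)$ of functions with values in $\mathbb C^{M(M+1)/2}$. We regard it as a real Hilbert space, and write $\|\cdot\|_{[T]}$ for the $L_2$ norm on $[-T,T]^d$. Let $V_m$ be the space of functions $K\to\mathbb R^{M+1}$ that are polynomials of degree at most $\lfloor\gamma\rfloor$ on each cell of the grid of mesh $1/m$. Let $V_m^0$ be its subspace of zero mass. Set
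$$\tau=(\gamma-d)/2,\qquad J=\lceil\gamma/\tau\rceil,\qquad T_n=n^{1/(2\gamma)}.$$
Split the sample into $J+1$ equal blocks, with empirical versions $Q^{(0)},\dots,Q^{(J)}$ of $Q$. Since $J$ is a constant, we let $n$ denote the size of a block when discussing this estimator.

**Definition 2.** Let $r\in\{2,\infty\}$. An *$r$-corrector* is a linear map $\Lambda:\mathbb H_T\to V_m^0$, with $1\le m\le T\le T_n$, that has the following two properties.

1. The operator $P_\Lambda=\Lambda\,\mathcal C(\cdot,Q^{(0)})$ is the identity on $V_m^0$.
2. The quantity $\mathsf{dev}(\Lambda)=n^{-1/2}\|\Lambda\|_{\mathbb H_T\to L_r}$ satisfies $\mathsf{dev}(\Lambda)\,T^{d+\tau}\sqrt{\log n}\le1$.

We put $\mathsf{bias}(\Lambda)=m^{-\gamma}\|P_\Lambda\|_{L_r(K)\to L_r(K)}$.

Everything in this definition is determined by block $0$. Given a corrector, start from the uniform joint density $u_0$ and use a fresh block at each step:
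$$u_k=u_{k-1}-\Lambda\,\mathcal C(u_{k-1},Q^{(k)}),\qquad k=1,\dots,J.\tag{2.2}$$
Let $\hat p^{(r)}=u_J$, where $\Lambda$ minimizes over all $r$-correctors, up to a factor $2$, the criterion
$$\mathsf{bias}^{\frac{2\kappa}{2\kappa-1}}+\mathsf{dev}^{\frac{2\kappa}{2\kappa+\rho-1}}\quad(r=2),\qquad\qquad\mathsf{bias}+\mathsf{dev}\quad(r=\infty).\tag{2.3}$$
If there is no corrector, put $\hat p^{(r)}=u_0$.

Finally let $\rho^*=(2\kappa-1)d/(2\gamma)$. Take $\hat p=\hat p^{(2)}$ if $\rho<\rho^*$, and $\hat p=\hat p^{(\infty)}$ otherwise. Define
$$\hat g\in\arg\min_{g\in\mathcal G}\langle\ell_g,\hat p\rangle .$$
A minimizer within $1/n$ would do as well, and all selections are taken measurable.

**Theorem 1.** *Under (R), (A) and (G),*
$$\mathbb E\,\mathcal E(\hat g)\le C\,\psi_n\big(\min(\rho,\rho^*)\big),$$
*where $C$ depends only on $d$, $M$ and the constants in the assumptions.*

The tuning of $\hat g$ involves only $\gamma$, $\kappa$ and $\rho$. It does not involve $\eta$, $\beta$, $c_0$, $L$ or $\sigma_0$. A single procedure therefore reaches (1.1) for every nondegenerate $p$ of regularity $\gamma$ satisfying (G), and for every ordinary smooth noise.

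The criterion (2.3) is an observable version of Loustau's bias–variance decomposition. The norm of $\Lambda$ plays the part of his Lipschitz constant $c(\lambda)$, and it is now read from the data. The improvement on (1.1) when $\rho>\rho^*$ only reflects that estimating the whole density is then the better strategy.

## 3. Applications

Throughout this section $\delta_n=n^{-\gamma/(2\gamma+2\beta+d)}$, the classical rate of deconvolution with known noise (Fan, 1991).

### 3.1. The hard loss

Let $M=1$, let $\ell$ be the $0$–$1$ loss, and let $\mathcal G$ contain all classifiers.

**Theorem 2.** *Assume (R) and (A). Suppose that, for some $0<\alpha\le1$ and all $t>0$, the set $\{x\in K:0<|p_1(x)-p_0(x)|\le t\}$ has Lebesgue measure at most $\kappa_2t^\alpha$. Then $\hat g=\mathbf 1\{\hat p_1^{(\infty)}>\hat p_0^{(\infty)}\}$ satisfies*
$$\mathbb E\,\mathcal E(\hat g)\le C\delta_n^{1+\alpha}.$$

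For $\beta=0$ this is the plug-in rate of Audibert and Tsybakov (2007). The value $\alpha=1$ corresponds to densities that cross transversally. The rate is faster than the hard-loss rate of Loustau (2012). The lower bound of Loustau and Marteau (2015) that matches the latter concerns a different class of densities.

### 3.2. Arbitrary noise

To estimate $p$ in $L_2$, a single convex program is enough. Let $Q_n$ be the empirical version of $Q$ on the whole sample, put $\|R\|_*=\sup_{T\ge1}T^{-d/2}\|R\|_{[T]}$, and define
$$\tilde p\in\arg\min_{u\in\mathcal H(\gamma,L)}\|\mathcal C(u,Q_n)\|_* .$$

**Theorem 3.** *Assume (R), and let $\eta$ be any probability measure on $\mathbb R^d$. With $C$ independent of $\eta$,*
$$\mathbb E\|\tilde p-p\|_2^2\le C\inf_{T\ge1}\Big\{T^{-2\gamma}+\frac{T^d}{n\,\min_{|\xi|_\infty\le T}|\phi(\xi)|^2}\Big\}.$$
*In particular the error is $O(\delta_n^2)$ under (A). For every $\eta$ it is also $O\big((\log\log n/\log n)^{2\gamma}\big)$.*

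The display is the usual risk bound for a deconvolution estimator with known noise and an oracle bandwidth. The last assertion uses analytic continuation, as in Meister (2007) and Gassiat et al. (2022).

### 3.3. An unknown compact

The support need not be known either. Let $\mathcal H_+=\{u\in\mathcal H(\gamma,L):\sum_yu_y\ge1/L\text{ on }K\}$. Suppose that $X=a+bX^0$, with coordinatewise product, where $a\in\mathbb R^d$ and $b\in[1/L,L]^d$ are unknown and $(X^0,Y)$ has joint density $p\in\mathcal H_+$. We estimate $\pi(x)=(\mathbb P(Y=y\mid X=x))_y$. Let
$$(\tilde p,\tilde b)\in\arg\min_{u\in\mathcal H_+,\ b'\in[1/L,L]^d}\big\|\omega\,\mathcal F[u](b'\,\cdot)\wedge Q_n\big\|_* .$$
Put $\tilde f=\sum_y\tilde p_y$ and $\tilde a=n^{-1}\sum_iZ_i-\tilde b\int x\tilde f(x)dx$. Let $\tilde\pi(x)$ be the value of $\tilde p/\tilde f$ at the point of $K$ closest to $(x-\tilde a)/\tilde b$.

**Theorem 4.** *Assume (R), (A), $\mathbb E\epsilon=0$ and $\mathbb E|\epsilon|^2\le c_1$. Then*
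$$\mathbb E\int|\tilde\pi-\pi|^2\,dP_X\le C\delta_n^2 .$$

The left side is the expected excess risk for the quadratic loss. A response $Y\in[0,1]$ can be replaced by a Bernoulli label of mean $Y$ without changing the regression function. Theorem 4 therefore gives the rate of Fan and Truong (1993) for regression with errors in variables, with no side information. The centering of $\epsilon$ serves only to fix the origin.

### 3.4. Optimality

**Theorem 5.** *Let $M=1$, $\gamma>d$ and $\beta>0$. Suppose that $\epsilon$ is known to have independent $\mathrm{Gamma}(\beta/d,1)$ coordinates, possibly centered, so that (A) holds. If $L$ is large and $\sigma_0$ is small, there is $c>0$ such that the following holds for large $n$.*

1. *Fix the constants in (G), and let $\ell(t,y)=|y-t|$ for $t\in[0,1]$, which is the hinge loss. There is a class $\mathcal G$, depending on $n$, such that every estimator with values in $\mathcal G$ has expected excess risk at least $c\,\psi_n(\min(\rho,\rho^*))$ for some $p$ satisfying (R) and (G).*
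2. *If $\alpha=1$ and $\kappa_2$ is large, the minimax excess risk in Theorem 2 is at least $c\delta_n^2$.*
3. *The minimax squared errors in Theorems 3 and 4 are at least $c\delta_n^2$.*

Together with Theorem 1, the first part answers Loustau's question on general losses in the present setting. Over all losses and classes that satisfy (G), the rate (1.1) is minimax exactly when $\rho\le\rho^*$. The minimax rate is the same whether or not the noise is known.

## 4. Nondegeneracy from the labels

Let $p^\circ$ be the joint density proportional to $(1,e^{x_1+\dots+x_d-d/2},0,\dots,0)$.

**Theorem 6.** *Let $p,p'\in C^d(K)$ be joint densities.*

1. *$p$ is nondegenerate if and only if $\sigma(p)>0$. Moreover $|\sigma(p)-\sigma(p')|\le C\|p-p'\|_{C^d}$.*
2. *Suppose that $p(v)$ and $p(v')$ are linearly independent for all adjacent vertices $v,v'$ of $K$. Suppose also that, on each face of dimension $k\ge1$, including $K$, the common zeros in $\mathbb C^k$ of the functions $\mathcal F[p_y^{S,v}]$ have complex codimension at least $2$. For $k=1$ this means that there are none. Then $p$ is nondegenerate. In particular $p^\circ$ is nondegenerate.*
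3. *For every $p$, the mixture $(1-t)p+tp^\circ$ is nondegenerate for all but countably many $t\in[0,1]$.*

By parts 1 and 3, nondegenerate densities are open and dense among joint densities, both in $C^d(K)$ and in each Hölder space of order $\gamma>d$.

For $d=M=1$ and a design density that is positive on $[0,1]$, part 2 asks for two things. The function $\mathbb P(Y=1\mid X=x)$ must take different values at the two endpoints, and $\mathcal F[p_0]$ and $\mathcal F[p_1]$ must have no common zero. In that case $B_p$ is a version of the continuous resultant of Gohberg and Heinig (1976), whose kernel counts common zeros. Our induction over faces is in the spirit of the theory of Toeplitz operators on a quadrant (Douglas and Howe, 1971).

Some assumption of this kind is necessary. Let $d=M=1$, and let $w$ be the joint density proportional to $x^4(1-x)^4\,(1,\,x+2/3)$. Put
$$p^{[t]}=w+t^4w^{(4)},\qquad\phi^{[t]}(\xi)=\frac1{(1+\xi^2)(1+t^4\xi^4)} .$$
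For small $t>0$, the density $p^{[t]}$ is positive on $[0,1]$, because $w^{(4)}>0$ at both ends. Next, $\phi^{[t]}$ is the transform of the Laplace density convolved with an exponentially decaying kernel of width $t$ and integral one. This convolution changes the Laplace density by a factor $1+O(t)$, so $\phi^{[t]}$ is a characteristic function. It satisfies (A).

The product $\phi^{[t]}\mathcal F[p^{[t]}]$ does not depend on $t$, so neither does the law of $(Z,Y)$. Yet the Bayes boundary near $1/3$ moves with $t$, since $(w_1-w_0)^{(4)}(1/3)\ne0$.

## 5. Conclusion

In supervised learning, the same operator acts on every class. We have shown that this fact is generically enough to learn at the minimax rates of the known-noise problem.

The method has limits. It relies on the boundary of a box and on $\gamma>d$, and its constants deteriorate as $\sigma(p)$ tends to zero. Theorems 1 and 2 take the box as known. We have not addressed adaptation to $\gamma$, $\kappa$ and $\rho$, or the cost of computing a corrector. The most natural next question is whether the noise can still be ignored at no cost when the support has a curved boundary.

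## 6. Proofs

The constants $C,c>0$ may change from line to line. They depend only on $d$, $M$ and the constants in the assumptions in force. We may assume that $n$ is large.

Let $\chi_i(\xi)=\mathbf e_{Y_i}e^{i\langle\xi,Z_i\rangle}$. For $u\in\mathcal H(\gamma,L)$ and compactly supported $\psi\in L_2$,
$$\sup_\xi|\omega(\xi)\mathcal F[u](\xi)|\le C,\qquad\mathbb E\langle\psi,\chi_1\rangle^2\le C\|\psi\|_2^2 .\tag{6.1}$$
The first bound holds because $\omega\mathcal F[u]$ is the transform of a measure of bounded total variation. The second follows from Plancherel's identity, since $p_y*\eta\le L$.

Let $\Pi_m$ be the orthogonal projection on $V_m$, which preserves mass. We use the standard estimates
$$\|u-\Pi_mu\|_\infty\le Cm^{-\gamma},\qquad\|s(\cdot+h)-s\|_2^2\le Cm|h|\,\|s\|_2^2,\tag{6.2}$$
valid for $u\in\mathcal H(\gamma,L)$ and $s\in V_m$. Fix a real Schwartz function $\mathcal K$ of integral one whose transform is supported in $[-1,1]^d$, and put $\mathcal K_T=T^d\mathcal K(T\cdot)$.

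### 6.1. Proof of Theorems 1 and 2

The first lemma shows that stability survives a frequency cut-off.

**Lemma 1.** *Under (R) there is $\theta\in(0,1)$ such that, for $m\le\theta T$, $r\in\{2,\infty\}$ and $s\in V_m^0$,*
$$\|\mathcal K_T*B_ps\|_r\ge\tfrac12\sigma_0\|s\|_r .$$
*Consequently, for all $u\in\mathcal H(\gamma,L)$ and $T\ge1$,*
$$\|u-p\|_2\le C\big(T^{-\gamma}+\|\mathcal F[B_pu]\|_{[T]}\big).\tag{6.3}$$

*Proof.* Put $w=B_ps$ and $\varepsilon=\sqrt{m/T}$, which we may assume small. Since $\|w\|_r\ge\sigma_0\|s\|_r$, it suffices to show that
$$\|\mathcal K_T*w\|_r\ge\|w\|_r-C\varepsilon\|s\|_r .$$
For $r=2$, (6.2) gives $\|w(\cdot+h)-w\|_2\le C\sqrt{m|h|}\,\|s\|_2$. Hence $\|\mathcal K_T*w-w\|_2\le C\varepsilon\|s\|_2$.

For $r=\infty$, the components of $w$ are finite sums of terms
$$\int_{K_S}s_y(x_S-t,\,x_{S^c}-v)\,q(t)\,dt,\qquad|q|\le C,\quad v\in\{0,1\}^{S^c}.$$
Each term is Lipschitz with constant $Cm\|s\|_\infty$ inside every cell of the grid $m^{-1}\mathbb Z^d$. In a direction outside $S$, this follows from Markov's inequality for polynomials. In a direction in $S$, it holds because $s$ has variation at most $Cm\|s\|_\infty$ on each line. So there is a point $x$, at distance at least $\varepsilon/m$ from the boundary of its cell, with $|w(x)|\ge\|w\|_\infty-C\varepsilon\|s\|_\infty$. At this point,
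$$|\mathcal K_T*w(x)-w(x)|\le C\frac mT\|s\|_\infty+2\|w\|_\infty\int_{|z|>1/\varepsilon}|\mathcal K|\le C\varepsilon\|s\|_\infty .$$

The bound (6.3) is trivial for $T<1/\theta$. Otherwise apply the first part to $s=\Pi_m(u-p)$ with $m$ the integer part of $\theta T$. Then use (6.2), the identity $B_p(u-p)=B_pu$, and Plancherel's identity. ∎

Let $\Omega_k$ be the event that $\|Q^{(k)}-Q\|_{L_2(I)}\le C_1\sqrt{\log n/n}$ for each cube $I$ of the integer grid that meets $[-T_n,T_n]^d$. Put $\Omega=\bigcap_{k=0}^J\Omega_k$ and $N_k=\mathcal C(p,Q^{(k)})\mathbf 1_{\Omega_k}$.

**Lemma 2.** *For $C_1$ large, $\mathbb P(\Omega_k^c)\le1/n$. On $\Omega_k$, for $1\le T\le T_n$ and $u\in L_2(K)$,*
$$\|\mathcal C(u,Q^{(k)}-Q)\|_{[T]}\le CT^d\sqrt{\log n/n}\;\|u\|_2 .\tag{6.4}$$
*For all $\psi\in\mathbb H_{T_n}$ and $t>0$,*
$$\mathbb P\big(|\langle\psi,N_k\rangle|>C\|\psi\|_2\sqrt{t/n}\big)\le2e^{-t}.\tag{6.5}$$

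*Proof.* The norm $\|Q^{(k)}-Q\|_{L_2(I)}$ has mean at most $n^{-1/2}$, and one observation changes it by at most $2/n$. The bounded differences inequality and a union bound give the first claim.

Sobolev's inequality on each cube gives
$$\sum_I\sup_I|\mathcal F[u]|^2\le C\sum_S\Big\|u\prod_{j\in S}x_j\Big\|_2^2\le C\|u\|_2^2 .$$
Since $|\omega|\le T^d$ on $[-T,T]^d$, (6.4) follows.

The variables $\langle\psi,\mathcal C(p,\chi_i)\rangle$ are centered by (2.1). By (6.1), they have variance at most $C\|\psi\|_2^2$ and are bounded by $CT_n^{d/2}\|\psi\|_2$. Bernstein's inequality gives (6.5) for $t\le n/T_n^d$.

For larger $t$ the event in (6.5) is empty. Indeed $N_k=\mathcal C(p,Q^{(k)}-Q)\mathbf 1_{\Omega_k}$, and $T_n^{2d}\log n\le n$ because $\gamma>d$. Therefore
$$\|N_k\|_{[T_n]}^2\le CT_n^d\log n/n\le CT_n^{-d}\le Ct/n .\qquad∎$$

Next we show that good correctors exist. Put $\beta_2=\beta$ and $\beta_\infty=\beta+d/2$.

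**Lemma 3.** *Assume (R) and (A). Let $T=n^\nu$ with $0<\nu\le1/(2\gamma+2\beta_r)$. For large $n$, on $\Omega_0$, there is an $r$-corrector with*
$$\mathsf{bias}\le CT^{-\gamma},\qquad\mathsf{dev}\le CT^{\beta_r}/\sqrt n .$$

*Proof.* Let $m$ be the integer part of $\theta T$. By Lemma 1, the map $s\mapsto\mathcal K_T*B_ps$ has a left inverse $G:L_r(\mathbb R^d)\to V_m^0$ of norm at most $C$. For $r=2$, first project orthogonally on the range of this map. For $r=\infty$, use that $(V_m,\|\cdot\|_\infty)$ is isomorphic to a space $\ell_\infty^N$, uniformly in $m$. Extend each coordinate of the inverse by the Hahn–Banach theorem, then subtract a constant function to restore zero mass.

Define
$$\Lambda_0R=G\,\mathrm{Re}\,\mathcal F^{-1}\big[\mathcal F[\mathcal K_T]\,R/\phi\big].$$
By (A), together with Plancherel's identity or the Cauchy–Schwarz inequality, $\|\Lambda_0\|_{\mathbb H_T\to L_r}\le CT^{\beta_r}$. By (2.1), $\Lambda_0\mathcal C(u,Q)=G(\mathcal K_T*B_pu)$. This operator is the identity on $V_m^0$ and has norm at most $C$ on $L_r(K)$.

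By (6.4), replacing $Q$ by $Q^{(0)}$ changes this operator in norm by at most
$$CT^{\beta_r+d}\sqrt{\log n/n}\le CT^{-2\tau}\sqrt{\log n}\le\tfrac12 .$$
So the restriction $W$ of $\Lambda_0\mathcal C(\cdot,Q^{(0)})$ to $V_m^0$ has an inverse of norm at most $2$. The map $\Lambda=W^{-1}\Lambda_0$ has the first property of Definition 2 and satisfies both stated bounds. It has the second property because $\mathsf{dev}\cdot T^{d+\tau}\sqrt{\log n}\le CT^{-\tau}\sqrt{\log n}\to0$. ∎

**Lemma 4.** *Let $\Lambda$ be an $r$-corrector chosen from block $0$. There is a random element $\Xi$ of $V_m$ such that $\|u_J-p+\Xi\|_r\le C\,\mathsf{bias}(\Lambda)$ on $\Omega$. Moreover, conditionally on block $0$, every linear form $F$ on $(V_m,\|\cdot\|_r)$ satisfies*
$$\mathbb P\big(|F(\Xi)|>C\,\mathsf{dev}(\Lambda)\,\|F\|\sqrt t\big)\le2Je^{-t},\qquad t>0 .$$

*Proof.* Put $s_k=u_k-\Pi_mp\in V_m^0$ and $A_k=\Lambda\mathcal C(\cdot,Q^{(0)}-Q^{(k)})$. By (6.4) and Definition 2, $\|A_k\|_{L_r\to L_r}\le CT^{-\tau}$ on $\Omega_0\cap\Omega_k$. Since $P_\Lambda$ is the identity on $V_m^0$, the recursion (2.2) reads, on $\Omega$,
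$$s_k=A_ks_{k-1}-(P_\Lambda-A_k)(\Pi_mp-p)-\Lambda N_k .$$
The middle term has norm at most $C\,\mathsf{bias}$, by (6.2) and $\|P_\Lambda\|\ge1$. Also $\|A_J\cdots A_1s_0\|_r\le CT^{-J\tau}\le Cm^{-\gamma}$. Unrolling the recursion proves the first claim, with
$$\Xi=\sum_{k=1}^J\Gamma_kN_k,\qquad\Gamma_k=A_J\cdots A_{k+1}\Lambda\prod_{l\ne k}\mathbf 1_{\Omega_l}.$$
The operator $\Gamma_k$ has norm at most $C\|\Lambda\|$ and does not depend on block $k$. Apply (6.5) to the linear form $F\circ\Gamma_k$, conditionally on the other blocks, and sum over $k$. ∎

*Proof of Theorem 2.* Apply Lemma 3 with $r=\infty$ and $\nu=1/(2\gamma+2\beta+d)$. On $\Omega_0$, the selected corrector then has $\mathsf{bias}+\mathsf{dev}\le C\delta_n$. Lemma 4, applied to point evaluations, gives for almost every $x$
$$\mathbb P\big(\Omega,\ |\hat p^{(\infty)}(x)-p(x)|\ge t\big)\le Ce^{-ct^2/\delta_n^2}.\tag{6.6}$$
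We conclude as in Audibert and Tsybakov (2007). Let $h=p_1-p_0$. A wrong decision at $x$ costs $|h(x)|$ and requires $|\hat p^{(\infty)}(x)-p(x)|\ge|h(x)|/\sqrt2$. Hence
$$\mathbb E\,\mathcal E(\hat g)\le\frac Cn+C\int_K|h|\,e^{-ch^2/\delta_n^2}.$$
Splitting the integral over the sets $\{j\delta_n<|h|\le(j+1)\delta_n\}$, $j\ge0$, bounds it by $C\delta_n^{1+\alpha}$. Finally $1/n\le\delta_n^{1+\alpha}$. ∎

*Proof of Theorem 1.* By the definition of $\hat g$,
$$\mathcal E(\hat g)\le\langle\ell_{\hat g}-\ell_{g^*},\,p-\hat p\rangle.\tag{6.7}$$
The event $\Omega^c$ contributes at most $C/n$ to the expectation, which is negligible.

Suppose first that $\rho\ge\rho^*$. Then (6.7) and (G) give $\mathcal E(\hat g)\le C\|\hat p-p\|_2^{2\kappa/(2\kappa-1)}$. By (6.6), $\mathbb E\|\hat p-p\|_2^2\mathbf 1_\Omega\le C\delta_n^2$. Jensen's inequality finishes this case, since $\delta_n^{2\kappa/(2\kappa-1)}=\psi_n(\rho^*)$.

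Suppose now that $\rho<\rho^*$, and condition on block $0$, in $\Omega_0$. By Lemma 4, the process $g\mapsto\langle\ell_g,\Xi\rangle$ has sub-Gaussian increments for the metric $C\,\mathsf{dev}\,\|\ell_g-\ell_{g'}\|_2$. The tail form of Dudley's bound (Vershynin, 2018, Theorem 8.1.6) gives, with probability at least $1-2e^{-t}$,
$$\sup_{\|\ell_g-\ell_{g^*}\|_2\le\delta}|\langle\ell_g-\ell_{g^*},\Xi\rangle|\le C\,\mathsf{dev}\,\big(\delta^{1-\rho}+\delta\sqrt t\big).$$
Use this with $\delta=2^{-j}\sqrt{M+1}$ and with $t+j$ in place of $t$, for all $j\ge0$. We obtain a random variable $U$, with conditional second moment at most $C$, such that
$$|\langle\ell_g-\ell_{g^*},\Xi\rangle|\le U\,\mathsf{dev}\,\|\ell_g-\ell_{g^*}\|_2^{1-\rho}\qquad\text{for all }g\in\mathcal G.$$
Write $\mathcal E=\mathcal E(\hat g)$. On $\Omega$, (6.7), Lemma 4 and (G) give $\mathcal E\le C\,\mathsf{bias}\,\mathcal E^{1/(2\kappa)}+CU\,\mathsf{dev}\,\mathcal E^{(1-\rho)/(2\kappa)}$. Therefore
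$$\mathcal E\le C\Big(\mathsf{bias}^{\frac{2\kappa}{2\kappa-1}}+(U\,\mathsf{dev})^{\frac{2\kappa}{2\kappa+\rho-1}}\Big).$$
The last exponent is at most $2$. So the conditional mean of $\mathcal E\mathbf 1_\Omega$ is at most a constant times the criterion (2.3). Apply Lemma 3 with $r=2$ and
$$\nu=\frac{2\kappa-1}{2\gamma(2\kappa+\rho-1)+2(2\kappa-1)\beta}\le\frac1{2\gamma+2\beta}.$$
It provides a corrector for which both terms of the criterion are at most $C\psi_n(\rho)$. The selected corrector does as well, up to a factor $2$. ∎

### 6.2. Proof of Theorem 3

Put $\Delta=\|Q_n-Q\|_*$. We first show that
$$\mathbb E\Delta^2\le C/n.\tag{6.8}$$
It suffices to take the supremum over $T\in\{1,2,4,\dots\}$. With $\bar\chi_i=\chi_i-Q$,
$$T^{-d}\|Q_n-Q\|_{[T]}^2\le\frac Cn+U_T,\qquad U_T=\frac1{n^2T^d}\sum_{i\ne j}\langle\bar\chi_i,\bar\chi_j\rangle_{[T]} .$$
Terms indexed by distinct unordered pairs are centered and uncorrelated. By (6.1), $\mathbb E\langle\bar\chi_1,\bar\chi_2\rangle_{[T]}^2\le CT^d$. Hence $\mathbb E|U_T|\le CT^{-d/2}/n$, and summing over dyadic $T$ gives (6.8).

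By (6.1), $\|\mathcal C(u,Q_n-Q)\|_*\le C\Delta$ for all $u\in\mathcal H(\gamma,L)$. Since $\mathcal C(p,Q)=0$ and $\tilde p$ minimizes the contrast,
$$\|\phi\,\mathcal F[B_p\tilde p]\|_{[T]}\le CT^{d/2}\Delta\qquad\text{for all }T\ge1.\tag{6.9}$$
With (6.3) and (6.8), this proves the displayed bound of the theorem.

For the last assertion, constants may depend on $\eta$. Choose $t_0\le1$ such that $|\phi|\ge1/2$ on $[-t_0,t_0]^d$. Then $F=\mathcal F[B_p\tilde p]$ satisfies $\|F\|_{[t_0]}\le C\Delta$.

The function $B_p\tilde p$ is bounded and supported in $[0,2]^d$. So the Taylor polynomial $F_k$ of $F$ of total degree less than $k$ satisfies $|F-F_k|\le C(2d|\xi|_\infty)^k/k!$. Expanding $F_k$ in Legendre polynomials on $[-t_0,t_0]^d$ gives $\|F_k\|_{[T]}\le(CT)^{k+d}\|F_k\|_{[t_0]}$. Therefore
$$\|F\|_{[T]}\le(CT)^{k+d}\,(\Delta+1/k!).$$
Take $k=\lceil C'T\rceil$ with $C'$ large, and $T=c\log n/\log\log n$ with $c$ small. The right side is then at most $n^{1/4}\Delta+CT^{-\gamma}$, and (6.3) concludes the proof. ∎

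### 6.3. Proof of Theorem 4

We need a version of (6.3) that includes dilations.

**Lemma 5.** *Let $u,p\in\mathcal H_+$ with $p$ satisfying (R), and let $\lambda\in[L^{-2},L^2]^d$. Put $R(\xi)=\omega(\xi)\,\mathcal F[u](\lambda\xi)\wedge\mathcal F[p](\xi)$ and $\delta=\max_j|\lambda_j-1|$. For all $T\ge1$,*
$$\|u-p\|_2+\delta\le C\big(T^{-\gamma}+\|R\|_{[T]}\big).$$

*Proof.* Choose $j$ with $|\lambda_j-1|=\delta$, and write $\xi=(t,\xi')$ with $t=\xi_j$. Integration by parts gives
$$H_u(\xi):=-it\,\mathcal F[u](\xi)=U_0(\xi')-e^{it}U_1(\xi')+\mathcal F[\mathbf 1_K\partial_ju](\xi),$$
where $U_0$ and $U_1$ are the transforms of $u$ on the facets $x_j=0$ and $x_j=1$. Define $H_p$, $P_0$ and $P_1$ in the same way.

The set $\mathcal H(\gamma,L)$ is compact in $C^d(K)$. So the last term of the display and its $t$-derivative tend to zero as $t\to\infty$, uniformly in $u$ and $\xi'$.

The entire function $P_0\wedge P_1$ is not identically zero. Otherwise the restriction of $p$ to $\{x_j=0\}$ would be a nonzero element of the kernel of $B_p^S$, where $S=\{j\}^c$. By compactness,
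$$\Big\|\,|P_0\wedge P_1|\prod_{l\ne j}|\xi_l|\,\Big\|_{L_2([-1,1]^{d-1})}\ge c.\tag{6.10}$$
For $d=1$ the left side is $|p(0)\wedge p(1)|$.

*Step 1: $\delta\ge\delta_0$, for any fixed $\delta_0>0$.* We show that $\|R\|_{[1]}\ge c(\delta_0)>0$, which proves the lemma in this case. By compactness and analyticity, it suffices to exclude $R\equiv0$. If $R\equiv0$, then for each $\xi'$
$$\big(U_0-e^{i\lambda_jt}U_1\big)\wedge\big(P_0-e^{it}P_1\big)\longrightarrow0\qquad(t\to\infty),$$
where $U_0$ and $U_1$ are evaluated at the dilate of $\xi'$. The frequencies $0,1,\lambda_j,1+\lambda_j$ are distinct, so $U_0\wedge P_0=U_0\wedge P_1=0$. Since $u\in\mathcal H_+$, we have $U_0\ne0$ near the origin. Hence $P_0\wedge P_1\equiv0$, a contradiction.

*Step 2: two inequalities.* Put $e=u-p$ and $N=\|R\|_{[T]}$, and let $1\le T'\le T$. Integrating by parts at most once in each variable gives $|\nabla\mathcal F[u](\xi)|\le C\prod_l(1+|\xi_l|)^{-1}$. It follows that $\|\mathcal F[u](\lambda\,\cdot)-\mathcal F[u]\|_{[T']}\le C\delta\sqrt{T'}$. By (6.1) and (6.3),
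$$\|e\|_2\le C\big(N+T'^{-\gamma}+\delta\sqrt{T'}\big).\tag{6.11}$$

For the second inequality, suppose that $T_0\le T'\le1/(T_0\delta)$ for a large constant $T_0$, and let $I=[T'/2,T']\times[-1,1]^{d-1}$. The function $H_p$ and its first two derivatives are bounded. Therefore, on $I$,
$$H_p(\lambda\xi)\wedge H_p(\xi)=(\lambda_j-1)\,t\,\partial_tH_p(\xi)\wedge H_p(\xi)+O(\delta+\delta^2T'^2).$$
The remainder is $O(\delta t/T_0)$, and $|\partial_tH_p\wedge H_p|=|P_0\wedge P_1|+o(1)$ as $T_0\to\infty$. By (6.10), the function $\omega\,\mathcal F[p](\lambda\,\cdot)\wedge\mathcal F[p]$ thus has $L_2(I)$ norm at least $c\delta\sqrt{T'}$, with $c$ independent of $T_0$ once $T_0$ is large. This function differs from $R$ by at most $C|\mathcal F[e](\lambda\xi)|$.

Average the second bound of (6.2) over shifts of length at most $2/T''$ in direction $j$. By Plancherel's identity, this gives $\int_{|\xi_j|\ge T''}|\mathcal F[s]|^2\le C(m/T'')\|s\|_2^2$ for $s\in V_m$. Apply it to $s=\Pi_me$ with $T''=T'/(2L^2)$. For every integer $m\ge1$ we obtain
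$$\delta\sqrt{T'}\le C\big(N+\sqrt{m/T'}\,\|e\|_2+m^{-\gamma}\big).\tag{6.12}$$

*Step 3: $\delta<\delta_0$.* Let $m$ be the integer part of a small fixed multiple of $T'$, enlarging $T_0$ so that $m\ge1$. Then (6.11) and (6.12) give
$$\|e\|_2+\delta\sqrt{T'}\le C(N+T'^{-\gamma})\qquad\text{for }T_0\le T'\le\min\{T,1/(T_0\delta)\}.$$
The lemma is trivial if $T<T_0$. If $T_0\le T\le1/(T_0\delta)$, take $T'=T$. In the remaining case take $T'=1/(T_0\delta)$, which exceeds $T_0$ when $\delta_0$ is small. Then
$$\|e\|_2+\sqrt{\delta/T_0}\le CN+C(T_0\delta)^\gamma .$$
Since $\gamma>1$, the last term is absorbed on the left when $\delta_0$ is small. ∎

We now prove the theorem. Here $Q(\xi)=e^{i\langle\xi,a\rangle}\phi(\xi)\mathcal F[p](b\xi)$, and (6.8) still holds. Repeat the argument leading to (6.9) and change variables. For $u=\tilde p$ and $\lambda=\tilde b/b$, we find $\|R\|_{[T]}\le CT^{\beta+d/2}\Delta$. Lemma 5 with $T=n^{1/(2\gamma+2\beta+d)}$ gives
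$$\mathbb E\big(\|\tilde p-p\|_2+|\tilde b-b|\big)^2\le C\delta_n^2 .$$
Since $\mathbb EZ=a+b\,\mathbb EX^0$ and $Z$ has bounded variance, also $\mathbb E|\tilde a-a|^2\le C\delta_n^2$. Finally, $\tilde p/\tilde f$ is uniformly Lipschitz and both marginal densities are at least $1/L$. So for $x\in K$,
$$|\tilde\pi(a+bx)-\pi(a+bx)|\le C\big(|\tilde p(x)-p(x)|+|\tilde a-a|+|\tilde b-b|\big).$$
Squaring and integrating completes the proof. ∎

### 6.4. Proof of Theorem 5

Centering the noise does not change the experiment, so we use the uncentered Gamma law. Fix an integer $q>\gamma+\beta$ and a function $\psi=\Psi^{(q)}$, with $\Psi\in C_c^\infty(-\frac12,\frac12)$, $|\psi|\le1$ and $\psi(0)>0$. A *bump* is a function $\prod_j\psi(2m(x_j-z_j))$ supported in $[\frac14,\frac34]^d$. Let $\varphi$ be a single bump, or the sum of the bumps of a cubic array of mesh $1/(2m)$. We claim that
$$\int\frac{(\varphi*\eta)^2}{\mathbf 1_K*\eta}\le Cm^{-2\beta}\|\varphi\|_2^2 .\tag{6.13}$$

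All the functions involved are tensor products, so it suffices to treat one coordinate, with exponent $\beta'=\beta/d$. The numerator vanishes for $z<1/4$. For $z\ge1/4$ the denominator is at least $c/w(z)^2$, where $w(z)=e^{3z/4}$. Moreover
$$w\cdot(\varphi*\eta)=(w\varphi)*(w\eta),\qquad|\mathcal F[w\eta](\xi)|=|\tfrac14-i\xi|^{-\beta'} .$$
So the integral is at most $C\|w\varphi\|_{H^{-\beta'}}^2\le C\|\varphi\|_{H^{-\beta'}}^2$. Since $\psi$ is a $q$-th derivative, $\|\varphi\|_{H^{-q}}\le Cm^{-q}\|\varphi\|_2$. Interpolation between $H^{-q}$ and $L_2$ proves (6.13).

Given such functions $\varphi_1,\dots,\varphi_k$ with disjoint supports, define for $s\in\{\pm1\}^k$
$$p^s=p^\circ+m^{-\gamma}\sum_is_i\varphi_i\cdot(-1,1).$$
These densities have bounded Hölder norms and tend to $p^\circ$ in $C^d(K)$ as $m\to\infty$. By Theorem 6, they satisfy (R) and lie in $\mathcal H_+$, provided that $L$ and $m$ are large and $\sigma_0<\sigma(p^\circ)$. Suppose that
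$$nm^{-2\gamma-2\beta}\|\varphi_i\|_2^2\le C\qquad\text{for all }i.\tag{6.14}$$
Then, by (6.13), changing one sign changes the law of the sample by a bounded Kullback divergence. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $s$ has expected Hamming error at least $ck$ for some $s$.

*Part 3.* Use $k=m^d$ single bumps and $m\asymp n^{1/(2\gamma+2\beta+d)}$, so that (6.14) holds. Decode each sign by the nearest alternative in $L_2$ on the support of its bump. Each wrong sign contributes at least $cm^{-2\gamma-d}$ to the squared error. This holds for $\pi$ as well as for $p$, because the law of $X$ does not depend on $s$. The total is of order $m^{-2\gamma}\asymp\delta_n^2$.

*Part 2.* Keep the same $m$. Use $k\asymp m^{d-1}$ disjoint bumps with centers $z^i$ on the hyperplane $\sum_jx_j=d/2$. The function $h^s=p_1^s-p_0^s$ satisfies $\partial_1h^s\ge c$, so the margin condition holds with $\alpha=1$. Consider the set
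$$\Big\{x:\ |x-z^i|\le c/m,\ \ \big|\textstyle\sum_jx_j-d/2\big|\le cm^{-\gamma}\Big\}.$$
Its volume is of order $m^{1-d-\gamma}$, and on it $s_ih^s\ge cm^{-\gamma}$. Decode $s_i$ by the majority decision of the classifier on this set. Each wrong sign costs at least $cm^{1-d-2\gamma}$, and the total is again of order $m^{-2\gamma}$.

*Part 1.* Put $\bar\rho=\min(\rho,\rho^*)$. Group the $m^d$ bumps into $k$ equal cubic arrays, where $m$ and $k^{1/d}$ are powers of two with
$$k\asymp m^{2\bar\rho\gamma/(2\kappa-1)}\le m^d,\qquad k\,m^{2\gamma+2\beta}\asymp n .$$
Then $\|\varphi_i\|_2^2\asymp1/k$, and (6.14) holds. For a small $\varepsilon>0$, let $t=\varepsilon m^{-\gamma/(2\kappa-1)}$ and
$$\mathcal G=\Big\{g_s=\tfrac12+t\sum_is_i\varphi_i:\ s\in\{\pm1\}^k\Big\}.$$
The risk of $g$ is a constant minus $\langle g,p_1-p_0\rangle$. Integration by parts gives $|\langle\varphi_i,p_1^\circ-p_0^\circ\rangle|\le Cm^{-q}/k=o(m^{-\gamma}/k)$. Hence $g_s$ is the minimizer under $p^s$. If $s'$ is at Hamming distance $H$ from $s$, then
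$$\mathcal E(g_{s'})\asymp t\,m^{-\gamma}H/k,\qquad\|\ell_{g_{s'}}-\ell_{g_s}\|_2^2\asymp t^2H/k .$$

Since $(t^2H/k)^\kappa\le\varepsilon^{2\kappa-1}\,t\,m^{-\gamma}H/k$, the Bernstein condition holds for small $\varepsilon$. The loss class has $2^k$ elements and diameter at most $Ct$, and $k\le C\varepsilon^{2\rho}t^{-2\rho}$. So the entropy condition also holds for small $\varepsilon$. Assouad's bound now gives an excess risk of at least
$$c\,t\,m^{-\gamma}\asymp m^{-2\kappa\gamma/(2\kappa-1)}\asymp\psi_n(\bar\rho).\qquad∎$$

### 6.5. Proof of Theorem 6

This proof does not use the previous ones. Its main step passes from stability on the facets of a cube to stability on the cube, up to a finite-dimensional space.

**Lemma 6.** *Let $p\in C^d(K;\mathbb C^{M+1})$ and $r\in\{2,\infty\}$. Suppose that $B_p^{S\setminus j}$ is bounded below on $E_r^{S\setminus j}$ for every $j\in S$. Then there is a bounded operator $A$ of finite rank such that, with $C$ depending on $p$,*
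$$\|u\|_r\le C\|B_p^Su\|_r+2\|Au\|_r\qquad\text{for all }u\in E_r^S.$$
*Consequently $B_p^S$ has closed range and finite-dimensional kernel, and it is bounded below whenever it is injective.*

*Proof.* The case $S=\emptyset$ is finite-dimensional. Otherwise fix $j\in S$ and write $t=x_j$. For each $v$,
$$D_Sp^{S,v}=\delta_0\otimes D_{S\setminus j}\big[p^{S,v}(0,\cdot)\big]-\delta_1\otimes D_{S\setminus j}\big[p^{S,v}(1,\cdot)\big]+\mu_v,$$
where $\mu_v=\mathbf 1_{(0,1)}(t)\,dt\otimes D_{S\setminus j}[\partial_jp^{S,v}(t,\cdot)]$. The last factor is continuous in $t$ for the total variation norm. Hence $\mu_v$ is continuous in that norm under translations in direction $j$.

Put $w=B_p^Su-(u\circledast\mu_v)_v$. The contributions of $\delta_0$ and $\delta_1$ to $w$ are carried by the disjoint slabs $0<t<1$ and $1<t<2$. Therefore, for almost every $t\in(0,1)$,
$$B_p^{S\setminus j}\big[u(t,\cdot)\big]=\big(w(t,\cdot),\,-w(t+1,\cdot)\big).$$
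Apply the lower bound for $B_p^{S\setminus j}$ to $u(t+h,\cdot)-u(t,\cdot)$, and take the $L_r$ norm in $t$. This gives
$$\|u(\cdot+h\mathbf e_j)-u\|_{L_r(K_S\cap(K_S-h\mathbf e_j))}\le C\|w(\cdot+h\mathbf e_j)-w\|_r\le C\|B_p^Su\|_r+\varepsilon(h)\|u\|_r,$$
where $\varepsilon(h)\to0$ as $h\to0$.

Let $A$ average over the cells of mesh $1/m$. It is a product of one-dimensional averaging operators, each of which is a contraction. So $\|u-Au\|_r$ is at most $2|S|$ times the supremum of the left side above over $j\in S$ and $|h|\le1/m$. For large $m$ we get
$$\|u-Au\|_r\le C\|B_p^Su\|_r+\tfrac12\|u\|_r,$$
which proves the inequality.

Applied to differences, the inequality shows that any bounded sequence whose image under $B_p^S$ converges has a convergent subsequence. The last assertions follow. ∎

*Proof of part 1.* If $p$ is nondegenerate, each $B_p^S$ is also injective on $E_\infty^S\subset E_2^S$. Lemma 6 and induction on $|S|$ give $\sigma(p)>0$. The converse is immediate. The Lipschitz bound holds because $p\mapsto B_p^S$ is linear and bounded on $C^d(K)$.

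*Proof of part 2.* We first show that on each face, $u\circledast D_Sp^{S,v}=0$ forces $u$ to be a multiple of $p^{S,v}$. This is clear for $S=\emptyset$.

Otherwise $\mathcal F[u]\wedge\mathcal F[p^{S,v}]=0$ on $\mathbb C^S$. So $\mathcal F[u]=h\,\mathcal F[p^{S,v}]$, with $h$ scalar and holomorphic outside the set of common zeros. This set has codimension at least $2$, so $h$ extends to an entire function.

Let $\zeta\in\mathbb C^S$ satisfy $|\mathrm{Im}\,\zeta_j|\ge R$ for all $j$. Let $x^*$ be the vertex of $K_S$ at which $|e^{i\langle\zeta,x\rangle}|$ is largest. The measure $D_Sp^{S,v}$ has the nonzero atom $\pm p^{S,v}(x^*)$ at $x^*$. For large $R$, uniformly in $\zeta$, this atom dominates the rest of the measure. Hence
$$\prod_j|\zeta_j|\;\big|\mathcal F[p^{S,v}](\zeta)\big|\ge c\,|e^{i\langle\zeta,x^*\rangle}| .$$
By the Cauchy–Schwarz inequality, $|\mathcal F[u](\zeta)|\le\|u\|_2\,|e^{i\langle\zeta,x^*\rangle}|\prod_j|\mathrm{Im}\,\zeta_j|^{-1/2}$. So in this region
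$$|h(\zeta)|\le C\prod_j|\zeta_j|\,|\mathrm{Im}\,\zeta_j|^{-1/2}.$$

Fix all variables but $\zeta_j$ in the region. As an entire quotient of functions of exponential type, $h$ has exponential type in $\zeta_j$. The Phragmén–Lindelöf principle extends the bound $h=O(1+|\zeta_j|)$ to the strip $|\mathrm{Im}\,\zeta_j|\le R$, so $h$ is affine in $\zeta_j$. It is $O(|\zeta_j|^{1/2})$ along the imaginary axis, so it is constant in $\zeta_j$. The gradient of $h$ thus vanishes on an open set, and $h$ is constant.

Now let $u\in E_2^S$ with $B_p^Su=0$. If $S=\{1,\dots,d\}$, then $u$ is a multiple of $p$ with zero mass, so $u=0$. Otherwise $u$ is a multiple of both $p^{S,v}$ and $p^{S,v'}$, where $v$ and $v'$ differ in one coordinate. Linear independence at adjacent vertices gives $u=0$.

For $p^\circ$, the ratio $p_1^\circ/p_0^\circ$ changes by a factor $e$ along each edge. On any face, the transform of $p_0^\circ$ vanishes only where some $\zeta_j\in2\pi\mathbb Z$, and that of $p_1^\circ$ only where some $\zeta_l\in i+2\pi\mathbb Z$. Both can hold only with $j\ne l$, which is a condition of codimension $2$.

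*Proof of part 3.* For $t\in\mathbb C$, let $B_t^S=(1-t)B_p^S+tB_{p^\circ}^S$, acting on $E_2^S$. Let $O_S$ be the set of $t$ for which $B_t^S$ is bounded below. It is open and contains $1$. We show by induction on $|S|$ that its complement is countable.

Put $O=\bigcap_{j\in S}O_{S\setminus j}$, with $O=\mathbb C$ if $S=\emptyset$. By the induction hypothesis, $O$ is open with countable complement, hence connected. By Lemma 6, $B_t^S$ has closed range and finite-dimensional kernel for every $t\in O$.

We use the punctured neighbourhood theorem (Kato, 1976, Theorem IV.5.31). It states that if $B$ has closed range and finite-dimensional kernel, and $B'$ is bounded, then $\dim\ker(B+zB')$ is constant for all small $z\ne0$. So each $t\in O$ has a punctured disc on which $\dim\ker B^S$ takes a single value. This value is locally constant in $t$, and it is zero at $t=1$. It is therefore zero throughout $O$.

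The points of $O$ where $B_t^S$ is not injective are thus isolated, and so countable. At all other points of $O$, Lemma 6 shows that $B_t^S$ is bounded below. ∎
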